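# Predicting the Next Label without Mixing: Sharp Rates for Reversible Markov Input Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for learning from dependent inputs usually contain a mixing coefficient. This paper shows that for a large family of concept classes no such coefficient is needed, provided that the task is to predict the label of the next input and the inputs are a function of a stationary *reversible* Markov chain. Suppose the labels come from a class with $k$ real parameters that is definable in an o-minimal structure, such as halfspaces or neural networks of a fixed architecture. Then the $m$-th label can be predicted with error probability $O((\log m)^{k-1}/\sqrt m)$, with a constant that depends only on the class. For halfspaces in $\mathbb R^d$ the minimax error is determined up to a factor exponential in $d$. It has exact order $(\log m)^{d-1}/\sqrt m$ for fixed $d$, and reaching error $1/4$ takes $2^{\Theta(d)}$ observations. Neither hypothesis can simply be omitted. Without reversibility, half-lines cannot be predicted better than by guessing. With reversibility, the same is true of a class of VC-dimension at most three.

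## 1 Introduction

Karandikar and Vidyasagar [14] point out that dependence splits the learning problem in two. One may want the label of the next input in the sequence, or the label of a test point drawn independently from the stationary law. They treat the second problem, and obtain learning rates in terms of the β-mixing coefficients of the inputs. They end with a difficulty: for nonlinear Markov chains, the available bounds on these coefficients are very conservative.

For the second problem some mixing is indispensable, since a chain that stays where it is reveals nothing about the rest of the space. For the first problem such a chain is harmless. It is therefore natural to ask whether the next label can be predicted at a rate that does not involve mixing at all.

For arbitrary stationary chains the answer is no, because the inputs can carry out a binary search for the decision boundary. Aldous and Vazirani [2] showed that reversible chains behave differently: a learner that moves through a monotone sequence of hypotheses makes about $\sqrt m$ mistakes in $m$ steps. Their condition is one-dimensional in nature. To our knowledge, no bound uniform over reversible chains was known even for half-planes.

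The present paper establishes the following results. The labels are noise-free unless stated otherwise.

1. For every definable class with $k$ real parameters, a single predictor makes $O(\sqrt m(\log m)^{k-1})$ expected mistakes in $m$ steps along every stationary reversible input sequence. No spectral gap, margin or density is assumed. A non-stationary start costs a factor $\sqrt{1+D}$, where $D$ is the relative entropy of the initial law (Theorem 1).
2. For halfspaces in $\mathbb R^d$ this is optimal, including the power of the logarithm. The number of observations needed for error $1/4$ is exponential in $d$, whereas it is linear in $d$ for i.i.d. inputs (Theorems 2 and 3).
3. Reversibility cannot be dropped, and definability cannot be weakened to finite VC-dimension (Theorem 4).

The results are statistical, and no claim is made about computation time. Earlier work is discussed in Section 5.

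## 2 Preliminaries

### 2.1 Formulation of the Prediction Problem

Let $\{S_t\}_{t\ge1}$ be a Markov chain on a standard Borel space, with transition kernel $K$. It is **reversible** with respect to a probability measure $P$ if the measure $P(ds)K(s,ds')$ is symmetric. Irreducibility is not required. Examples are random walks on finite weighted graphs, Metropolis chains, and the stable scalar Gaussian autoregression of order one.

**Definition 1.** *A* **reversible input sequence** *in a measurable space $X$ is a sequence $X_t=\chi(S_t)$, where $\{S_t\}$ is reversible and $\chi$ is measurable. It is* **stationary** *if $S_1$ has law $P$.*

Let $\mathcal F$ be a class of measurable functions $X\to\{0,1\}$, and let $f\in\mathcal F$ be the target. At time $t$ a **predictor** sees $X_1,\dots,X_t$ and $f(X_1),\dots,f(X_{t-1})$, and outputs a guess $\hat y_t$. It may be randomized. It knows $\mathcal F$, but not $f$, $K$, $P$ or $\chi$.

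**Definition 2.** *The* **minimax prediction error** *of $\mathcal F$ is*

$$e_m(\mathcal F):=\inf\sup\Pr\{\hat y_m\ne f(X_m)\},$$

*where the infimum is over predictors, and the supremum is over $f\in\mathcal F$ and all stationary reversible input sequences.*

Throughout, $L:=\lfloor\log_2m\rfloor$ and

$$\Lambda_k(m):=\binom{L+k-1}{k-1}.$$

For fixed $k$ this has order $(\log m)^{k-1}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Intervals of time are sets of integers.

### 2.2 Definable Classes and Their Thresholds

An o-minimal structure on the real field is a collection of subsets of the spaces $\mathbb R^n$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its members in $\mathbb R$ are finite unions of points and intervals. Its members, and the functions whose graphs are members, are called **definable**. They are Borel.

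A class $\{f_w:w\in\mathbb R^k\}$ on $X=\mathbb R^p$ is **definable with $k$ parameters** if $(x,w)\mapsto f_w(x)$ is definable in some o-minimal structure. By Wilkie's theorem [19], there is such a structure in which the exponential function is definable. Hence a ReLU or sigmoid network with a fixed architecture and $k$ adjustable parameters is an example.

We need the following form of the cell decomposition theorem ([7], Chapter 3, Theorem 2.11). *Given finitely many definable subsets of $\mathbb R^n\times\mathbb R$, there are a finite definable partition of $\mathbb R^n$ and, on each part, finitely many definable functions $\theta_1<\dots<\theta_r$, such that each given set is a union of graphs of these functions and of bands between, above or below them.*

Suppose that for $j=1,\dots,k$ we have a finite set $\Theta_j$ of real functions, whose arguments are $2^{k-j}$ inputs and $w_{<j}:=(w_1,\dots,w_{j-1})$. Fix inputs $x_1,x_2,\dots$ and an interval $I$ of times. The **level-$j$ thresholds on $I$** are the numbers $\theta(\bar x,w_{<j})$, where $\theta\in\Theta_j$ and $\bar x$ is a tuple of inputs with times in $I$, repetitions allowed. The **level-$j$ signs on $I$** are the signs, in $\{-,0,+\}$, of the differences $w_j-\theta(\bar x,w_{<j})$.

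With the inputs fixed, we say that one function of $w$ *determines* another if any two parameter vectors that agree on the first also agree on the second.

**Lemma 1.** *For every definable concept class with $k$ parameters, there are an integer $b\ge1$ and sets $\Theta_j$, each of at most $b$ definable functions, such that for all inputs:*

*(a) the signs of the levels below $j$ on $I$ determine the order, including ties, of the level-$j$ thresholds on $I$;*

*(b) the signs of all levels on $\{t\}$ determine $f_w(x_t)$.*

*If $f_w(x)=1\{\ell(x,w)>0\}$ with $\ell$ definable and affine in $w$, one can take $\log_2(2b+1)\le2^k$.*

**Proof:** We construct finite sets $\Delta_j$ of definable conditions on $2^{k-j}$ inputs and $w_1,\dots,w_j$. Let $\Delta_k$ consist of the condition $f_w(x)=1$. Given $\Delta_j$, apply cell decomposition with $w_j$ as the last coordinate. Let $\Theta_j$ consist of the resulting functions, extended by zero. Let $\Delta_{j-1}$ consist of the conditions that $(\bar x,w_{<j})$ lies in a given part of the partition, together with all comparisons

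$$\theta(\bar x,w_{<j})<\theta'(\bar x',w_{<j}),\qquad\theta,\theta'\in\Theta_j.$$

On tuples from $I$, the truth values of $\Delta_{j-1}$ determine the order of the level-$j$ thresholds. Together with the level-$j$ signs, they also determine the truth values of $\Delta_j$. Since $\Delta_0$ does not involve $w$, induction gives (a) and (b).

In the affine case, let $\Delta_j$ record the signs of $n_j$ forms that are affine in $w_1,\dots,w_j$, with $n_k=1$. A form $a(\bar x)w_j+\ell'(\bar x,w_{<j})$ gives the threshold $-\ell'/a$, taken to be zero where $a=0$. The forms at level $j-1$ are the $\ell'$ and the differences of two thresholds. Thus $n_{j-1}+1\le(n_j+1)^2$, and $b<2^{2^{k-1}}$. ■

## 3 Prediction with Reversible Input Sequences

The main upper bound is as follows.

**Theorem 1.** *Let $\mathcal F$ be a definable concept class with $k$ parameters, and let $b$ be as in Lemma 1. There is a deterministic predictor such that, for every $f\in\mathcal F$, every reversible input sequence and every $m$,*

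$$E\sum_{t=1}^m1\{\hat y_t\ne f(X_t)\}\le C^k\log_2(2b+1)\,\Lambda_k(m)\sqrt{m(1+D)}.\tag{3.1}$$

*Here $D$ is the relative entropy of the law of $S_1$ with respect to $P$, so that $D=0$ in the stationary case.*

We first describe the labels by a code that spends bits only at certain times, called restarts. We then use reversibility to show that restarts are rare.

### 3.1 A Code for the Labels

Fix $w$ and the inputs. Let $g_j^+(I)$ be the distance from $w_j$ to the nearest level-$j$ threshold on $I$ that is at least $w_j$. Define $g_j^-(I)$ in the same way, using thresholds that are at most $w_j$. The value is $\infty$ if there is no such threshold. Both quantities are nonincreasing in $I$, and neither depends on the order of the inputs. We say that $J$ **beats** $I$ at level $j$, on side $e\in\{+,-\}$, if

$$g_j^e(J)<g_j^e(I).$$

We maintain markers $1=u_0(t)\le u_1(t)\le\dots\le u_k(t)\le t$, which all equal $1$ at time $1$. At a time $t\ge2$, write $u_j=u_j(t-1)$, and find the smallest $j\ge1$ such that

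$$[u_j,t]\ \text{ beats }\ [u_{j-1},u_j]\ \text{ at level }j\text{, on some side}.\tag{3.2}$$

If there is such a $j$, call $t$ a **restart of level $j$**, and move the markers $u_j,\dots,u_k$ to $t$. All other markers stay where they are. With the updated markers, (3.2) fails at every level.

The **transcript** $T_t(w)$ lists, for all $s\le t$ and all $j$, the marker $u_j(s)$ and the level-$j$ signs on $[u_{j-1}(s),u_j(s)]$.

**Lemma 2.** *Fix $x_1,\dots,x_t$. Then $T_t(w)$ determines $f_w(x_t)$. For $t\ge2$, $T_{t-1}(w)$ determines whether $t$ is a restart, and of which level. The number of possible values of $T_t$, given $T_{t-1}$, is*

- *one, if $t\ge2$ is not a restart;*
- *at most $2b+1$, if $t$ is a restart of level $k$;*
- *at most $(2b+1)^kt^{2^k}$ in all other cases.*

**Proof:** Suppose we know the signs of the levels below $j$ on $[u_{j-1},t]$, and the level-$j$ signs on $[u_{j-1},u_j]$. By Lemma 1(a), we know the order of all level-$j$ thresholds on $[u_{j-1},t]$. We also know which thresholds on $[u_{j-1},u_j]$ are nearest to $w_j$ from above and from below. Condition (3.2) says that a threshold on $[u_j,t]$ lies strictly between these two, so we can decide it. If it fails, the order gives all level-$j$ signs on $[u_j,t]$, and we may proceed to level $j+1$.

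With the old markers, this induction decides whether $t$ is a restart and finds its level. With the updated markers, it gives the signs of all levels on $[u_k(t),t]$, and hence $f_w(x_t)$.

At a restart of level $j$, the number $w_j$ must be located among at most $bt^{2^k}$ thresholds of known order. Then each $w_i$ with $i>j$ must in turn be located among the at most $b$ thresholds on $\{t\}$, whose order is known by then. There are at most $2n+1$ positions among $n$ ordered numbers, which gives the last bound. The case $t=1$ is the same. Finally, each level-$k$ threshold involves a single input. So at a restart of level $k$, only the signs on $\{t\}$ are new. ■

Give the empty transcript weight one. When $x_t$ arrives, divide the weight of each transcript equally among its possible continuations, as $w$ ranges over $\mathbb R^k$. Denote these weights by $q$. The predictor takes the weighted majority vote of the transcripts that agree with all earlier labels. For each $t$ this rule is definable, hence measurable.

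Each mistake removes at least half of the surviving weight, and the transcript of the target always survives. So if $f=f_w$, the number of mistakes up to time $m$ is at most

$$Q_m:=\log_2\frac1{q(T_m(w))}.$$

Let $N_j$ be the number of restarts of level $j$ up to time $m$. Lemma 2 gives

$$Q_m\le(k+N_k)\log_2(2b+1)+\big[k\log_2(2b+1)+2^k(L+1)\big]\sum_{j<k}N_j.\tag{3.3}$$

### 3.2 Counting the Restarts

We sort the restarts into types. Let $t$ be a restart of level $j$, and write $u_i=u_i(t)$, so that $u_j=t$. For $i=1,\dots,j$ define a time $v_i$ and a side $e_i$ as follows.

If $u_i=u_{i-1}$, put $v_i=u_i$ and $e_i=0$. Otherwise the time $u_i$ was a restart of level exactly $i$. Let $v_i$ be the previous position of the $i$-th marker. Then for some side $e_i$, chosen to be $+$ if both qualify,

$$g_i^{e_i}([v_i,u_i])<g_i^{e_i}([u_{i-1},v_i]).\tag{3.4}$$

There is one exception: if $i=k$, put $v_k=t-1$. Inequality (3.4) remains true, because level-$k$ thresholds involve single inputs and (3.2) failed after the update at time $t-1$.

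We have $v_1\le u_1\le v_2\le\dots\le v_j<u_j=t$. Let $s_i$ be the power of two with $s_i\le t-v_i<2s_i$. Then $s_1\ge\dots\ge s_j\ge1$. The **type** of the restart is

$$\sigma=(j;\ e_1,\dots,e_j;\ s_1,\dots,s_j).$$

The construction can also be run from right to left on $x_1,\dots,x_n$, with the same $w$. We call its restarts **backward** restarts, and index them by the original times. The key fact is that forward and backward restarts of the same type can face each other only a bounded number of times.

**Lemma 3.** *Fix $w$, inputs $x_1,\dots,x_n$, and a type $\sigma$ of level $j$. There are at most $144^j$ pairs $(t,t')$ such that $t$ is a forward restart of type $\sigma$, $t'$ is a backward restart of type $\sigma$, and $0\le t'-t\le2s_j$.*

**Proof:** Use primes for the backward quantities. Thus $t'\le u_i'\le v_i'\le u_{i-1}'$, $(u_0,u_0')=(1,n)$ and $(u_j,u_j')=(t,t')$. It suffices to show that, among the pairs with a given value of $(u_{i-1},u_{i-1}')$, each of $u_i$ and $u_i'$ takes at most $12$ values. This is clear if $e_i=0$. Otherwise write $g=g_i^{e_i}$.

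Take two such pairs, and mark the quantities of the second with a tilde. Suppose $v_i'\le\tilde v_i$. Then

$$[u_i',v_i']\subseteq[u_{i-1},\tilde v_i],\qquad[\tilde v_i,\tilde u_i]\subseteq[v_i',u_{i-1}'].$$

Apply (3.4) to the forward restart $\tilde t$ and to the backward restart $t'$. By monotonicity of $g$,

$$g([\tilde v_i,\tilde u_i])<g([u_{i-1},\tilde v_i])\le g([u_i',v_i'])<g([v_i',u_{i-1}'])\le g([\tilde v_i,\tilde u_i]),$$

which is impossible. Hence $\tilde v_i<v_i'$, and

$$\tilde t<\tilde v_i+2s_i<t'+4s_i\le t+6s_i.$$

So the times $t$ of any two of our pairs differ by less than $6s_i$.

If $i=k$, then $s_i=1$ and $u_i=t$, so $u_i$ takes at most six values. Let $i<k$, and suppose $u_i<\hat u<\tilde u_i$ are three values that occur. Markers never move to the left, so $t<\hat u\le\tilde v_i$. It follows that $\tilde t\ge\tilde v_i+s_i>t+s_i$. From thirteen distinct values, taking every second one, we would get two times more than $6s_i$ apart. So there are at most twelve. The argument for $u_i'$ is symmetric. ■

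The next lemma is needed only to handle a non-stationary start. In it and in the proof of Lemma 5, $E_P$ denotes expectation for the stationary chain.

**Lemma 4.** *Let $h\ge1/2$ be a probability density with respect to $P$. Put $r=1-1/(4m)$ and $G=\sum_{n\ge0}r^nK^nh$. Then $\int G\,dP=4m$, and*

$$\sum_{n=1}^{4m}E_P\frac{h(S_1)h(S_n)}{\min_{t\le n}G(S_t)}\le5\Big(1+\int h\ln h\,dP\Big).\tag{3.5}$$

**Proof:** The first claim follows from stationarity. Note also that $G\ge2m$. Let $\tau_y$ be the first time $t$ with $G(S_t)\le y$. Then

$$\frac1{\min_{t\le n}G(S_t)}=\int_{2m}^\infty1\{\tau_y\le n\}\frac{dy}{y^2}.$$

Moreover,

$$E_P\Big[\sum_{n\ge\tau_y}r^{n-1}h(S_n)\,\Big|\,S_1\Big]\le\min\{y,G(S_1)\}.$$

The bound $y$ follows from the strong Markov property at $\tau_y$, and the bound $G(S_1)$ from summing over all $n$.

The integral of $\min\{y,G\}/y^2$ over $y\ge2m$ equals $1+\ln(G/2m)$. Since $r^{n-1}\ge1/e$ for $n\le4m$, the left side of (3.5) is at most

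$$e\Big(1+\ln2+\int h\ln\frac G{4m}\,dP\Big).$$

As $G/4m$ is a probability density, the last integral is at most $\int h\ln h\,dP$. ■

**Lemma 5.** *Let $N_\sigma$ be the number of restarts of type $\sigma$ up to time $m$, where $\sigma$ has level $j$. For every reversible input sequence,*

$$EN_\sigma\le9\cdot12^j\sqrt{m(1+D)/s_j}.$$

**Proof:** We may assume that $D<\infty$ and that $s:=s_j\le m$. Let $h_0$ be the density of $S_1$, and put $h=(1+h_0)/2$. Then $h_0\le2h$, and $\int h\ln h\,dP\le D$ by convexity. Let $G$ be as in Lemma 4.

Let $A_t$ be the event that $t$ is a restart of type $\sigma$. It depends only on $S_1,\dots,S_t$. Define

$$\rho(z):=\sum_{t=2}^m\sum_{a=0}^{s-1}E_P\big[h(S_1)1_{A_t}\,\big|\,S_{t+a}=z\big].$$

Then $s\,EN_\sigma\le2\int\rho\,dP$. By the Cauchy–Schwarz inequality,

$$\Big(\int\rho\,dP\Big)^2\le4m\int\frac{\rho^2}G\,dP.\tag{3.6}$$

Expand $\rho^2$ as a sum over $(t,a)$ and $(\bar t,\bar a)$, and put

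$$n=t+a+\bar a+\bar t-1\le4m,\qquad t'=t+a+\bar a.$$

Given $S_{t+a}$, the paths $(S_1,\dots,S_{t+a})$ and $(S_n,S_{n-1},\dots,S_{t+a})$ are independent. By reversibility, the second has the law of a stationary path of length $\bar t+\bar a$, conditioned on its last state. So the corresponding term of $\int\rho^2/G\,dP$ equals

$$E_P\Big[\frac{h(S_1)h(S_n)}{G(S_{t+a})}\,1_{A_t}\,1\{t'\text{ is a backward restart of type }\sigma\text{ for }X_1,\dots,X_n\}\Big].$$

Each triple $(n,t,t')$ arises from at most $s$ choices of $(a,\bar a)$, and $0\le t'-t\le2s$. Lemmas 3 and 4 therefore give

$$\int\frac{\rho^2}G\,dP\le s\cdot144^j\cdot5(1+D).$$

Substitute this in (3.6), and use $2\sqrt{20}<9$. ■

**Proof of Theorem 1:** Each scale $s_i$ takes one of $L+1$ values, and the scales are nonincreasing. So there are at most $3^j\Lambda_j(m)$ types of level $j$ with a given $s_j$. Summing Lemma 5 over these types, and then over the powers of two $s_j$, gives

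$$EN_j\le32\cdot36^j\Lambda_j(m)\sqrt{m(1+D)}.$$

For $j<k$ we have

$$(L+1)\Lambda_j(m)\le(L+j)\Lambda_j(m)=j\Lambda_{j+1}(m)\le k\Lambda_k(m).$$

Inserting these bounds in (3.3) shows that $EQ_m$ is at most the right side of (3.1). ■

### 3.3 Applications to Specific Prediction Problems

Let $\bar Q_m$ denote the right side of (3.1) with $D=0$.

**Corollary 1.** *The following hold for all stationary reversible input sequences.*

*(a) For $\mathcal F$ as in Theorem 1, $e_m(\mathcal F)\le\bar Q_m/m$.*

*(b) For a definable family of $[0,1]$-valued functions with $k$ parameters, there is a predictor with $E|\hat y_m-f(X_m)|=O((\log m)^{k-1}/\sqrt m)$. The constant depends only on the family.*

*(c) Let $\mathcal F$ be as in Theorem 1, and let the observed labels $Y_t\in\{0,1\}$ have an arbitrary joint law with the inputs. For each $m$ there is a randomized predictor with*

$$\sum_{t=1}^m\Pr\{\hat y_t\ne Y_t\}\le\inf_{f\in\mathcal F}\sum_{t=1}^m\Pr\{f(X_t)\ne Y_t\}+\sqrt{m\bar Q_m}.$$

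**Proof:** (a) Choose $n$ uniformly from $\{1,\dots,m\}$, and run the predictor of Theorem 1 on the last $n$ inputs. By stationarity, its final guess is wrong with probability equal to the left side of (3.1) divided by $m$.

(b) The concepts $(x,y)\mapsto1\{f_w(x)>y\}$ form a definable class with $k$ parameters. For each $y\in[0,1]$, apply (a) to the inputs $(X_t,y)$, and output the integral of the guesses over $y$. The absolute error is at most the measure of the set of $y$ for which the guess is wrong.

(c) Treat the transcripts at time $m$ as experts with prior $q$, and use exponential weights with rate $\eta$. This can be done online, because the weight of a transcript is the sum of the weights of its continuations. The expected regret against an expert of prior weight $q$ is at most $\eta^{-1}\ln(1/q)+\eta m/8$; see [4], Chapter 2. Now use $EQ_m\le\bar Q_m$ and optimize $\eta$. ■

## 4 Lower Bounds

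### 4.1 The Minimax Rate for Halfspaces

Let $\mathcal H_d$ be the class of concepts $1\{\langle a,x\rangle+a_0>0\}$ on $\mathbb R^d$. The nested restarts of Section 3 correspond to a real obstruction, which is exhibited by a random walk on triangular matrices.

**Theorem 2.** *Let $B_1,\dots,B_d$ be independent, with the arcsine density $1/(\pi\sqrt{y(1-y)})$ on $(0,1)$. Then for all $m,d\ge1$,*

$$e_m(\mathcal H_d)\ge\tfrac12E(1-B_1B_2\cdots B_d)^{m-1}.\tag{4.1}$$

**Proof:** *Step 1: the chain.* Let $\mathcal U$ be the group of upper triangular $d\times d$ matrices with unit diagonal. Lebesgue measure on the entries above the diagonal is invariant under right multiplication. Fix a large $\lambda$, and put $\lambda_i=\lambda^{d+1-i}$. For $z=(z^1,\dots,z^d)\in\mathbb R^d$, let $N(z)$ be the matrix with entries $\exp(\lambda_iz^i)$ at the positions $(i,i+1)$, $i<d$, and zeros elsewhere.

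Define the *free chain* $(z_t,M_t)_{t\ge0}$ on $\mathbb R^d\times\mathcal U$ by

$$\bar z_t=z_{t-1}+\zeta_t,\qquad z_t=\bar z_t+\zeta_t',\qquad M_t=M_{t-1}\exp\big(\epsilon_tN(\bar z_t)\big).$$

Here $\zeta_t,\zeta_t'$ are standard Gaussian vectors and $\epsilon_t$ is a fair sign, all independent. Reversing a step keeps the midpoint $\bar z_t$ and changes the sign of $\epsilon_t$. So the kernel is symmetric with respect to Lebesgue measure.

To obtain a probability measure, start from the uniform law on

$$\Omega=[0,H]^d\times\{M\in\mathcal U:|M_{ij}|\le R^{j-i}\text{ for }i<j\},$$

and reject all moves that leave $\Omega$. This *restricted chain* is stationary and reversible.

For fixed $A\in\mathcal U$, right multiplication by $A$ changes the $(i,j)$ entry of a matrix in $\Omega$ by $O(R^{j-i-1})$. So for each $\lambda$, by taking first $H$ and then $R$ large, we can make the two chains agree up to time $m$ with probability as close to one as we like.

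Adjoin to the state an i.i.d. standard normal variable $\eta_t$. This preserves reversibility. Let $\xi_t=(\xi_t',1)$ be the last column of $M_t$. For $w\in\mathbb R^d$, define the inputs and the target by

$$X_t=\big(\xi_t',\ \langle w,\xi_t\rangle+e^{-\lambda_dz_t^d}\eta_t\big),\qquad f_w(x',x_d)=1\{x_d>\langle w,(x',1)\rangle\}.$$

Then $f_w\in\mathcal H_d$ and $f_w(X_t)=1\{\eta_t>0\}$.

*Step 2: a direction in which the last input dominates.* Let $v$ be the first row of $M_0^{-1}$, and put

$$c_t=e^{\lambda_dz_t^d}\langle v,\xi_t\rangle,\qquad\delta=\sum_{t=1}^{m-1}|c_t/c_m|,$$

with $\delta=\infty$ if $c_m=0$. The number $\langle v,\xi_t\rangle$ is the $(1,d)$ entry of $M_0^{-1}M_t$. For the free chain, multiplying out gives

$$c_t=\sum_{1\le t_1\le\dots\le t_{d-1}\le t}\kappa_{t_1,\dots,t_{d-1}}\exp\big(\lambda_1\bar z^1_{t_1}+\dots+\lambda_{d-1}\bar z^{d-1}_{t_{d-1}}+\lambda_dz^d_t\big),\tag{4.2}$$

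where each coefficient satisfies $1/(d-1)!\le|\kappa|\le1$. In particular, $\delta$ depends only on the increments and signs, and not on the starting point.

Among all sequences $1\le t_1\le\dots\le t_d\le m$, there is almost surely a unique one that maximizes

$$(\bar z^1_{t_1},\dots,\bar z^{d-1}_{t_{d-1}},z^d_{t_d})$$

in the lexicographic order. As $\lambda\to\infty$, every other term of $c_1,\dots,c_m$ in (4.2) becomes negligible relative to the term of this sequence. Let $\mathcal E$ be the event that the maximizer has $t_d=m$. On $\mathcal E$, we have $\delta\to0$ almost surely.

Consequently, for each $\gamma>0$ we can choose $\lambda$, $H$ and $R$ so that the restricted chain satisfies

$$\Pr\{\delta\le\gamma\}\ge\Pr(\mathcal E)-\gamma.\tag{4.3}$$

*Step 3: the last label is hidden.* Draw $w$ from $N(0,V^2I)$, independently of the chain. Condition on the path $(z_t,M_t)_{0\le t\le m}$, supposing that $\delta<\infty$, and on the predictor's random choices. Consider the map

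$$w\mapsto w+2\eta_mv/c_m,\qquad\eta_t\mapsto\eta_t-2\eta_mc_t/c_m\quad(1\le t\le m).$$

It leaves every input unchanged. It sends $\eta_m$ to $-\eta_m$, so it flips the last label. It changes the label at a time $t<m$ only if $|\eta_t|\le2|\eta_mc_t/c_m|$, which has probability at most $2|c_t/c_m|$. Hence, with probability at least $1-2\delta$, the predictor is wrong either at $(w,\eta)$ or at its image.

Given $\eta_m$, the map translates the remaining Gaussian variables. The total variation distance between $N(0,I)$ and $N(\mu,I)$ is at most $|\mu|/2$. Since $\eta_m$ is symmetric, the map therefore moves the law of $(w,\eta)$ by at most $\delta+|v|/(V|c_m|)$. So the conditional error probability is at least

$$\frac12\Big(1-3\delta-\frac{|v|}{V|c_m|}\Big).$$

The worst case over $w$ is at least the average. Using (4.3), and letting $V\to\infty$ and then $\gamma\to0$, we get $e_m(\mathcal H_d)\ge\Pr(\mathcal E)/2$.

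*Step 4: the probability of $\mathcal E$.* Put $t_0=1$. The maximizer is found greedily: $t_i$ is the position of the maximum of the $i$-th coordinate on $[t_{i-1},m]$. The $d$ coordinates are independent random walks with symmetric continuous steps.

By Sparre Andersen's theorem ([9], Section XII.8), the maximum of such a walk with $n$ steps occurs $l$ steps before the end with probability

$$\binom{2l}l\binom{2n-2l}{n-l}4^{-n}=\binom nlE\big[B_1^l(1-B_1)^{n-l}\big].$$

So $m-t_i$ is distributed as the number of survivors when each of $m-t_{i-1}$ items is kept with probability $B_i$. Hence $m-t_d$ is a mixture of binomial variables with parameters $m-1$ and $B_1\cdots B_d$. The probability that it is zero is the expectation in (4.1). ■

**Remark:** For $d\ge2$, the inputs can be made a reversible Markov chain themselves. Replace $\xi_t'$ by a one-to-one Borel function of $(z_t,M_t)$ that is uniformly close to it. Then, for fixed $w$, the input determines the state. Step 3 is unaffected, and the $c_t$ converge to their previous values as the perturbation shrinks.

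**Theorem 3.** *For all $m,d\ge1$,*

$$c^d\,\frac{\Lambda_d(m)}{\sqrt m}\le e_m(\mathcal H_d)\le C^d\,\frac{\Lambda_d(m)}{\sqrt m}.\tag{4.4}$$

*The smallest $m$ with $e_m(\mathcal H_d)\le1/4$ lies between $2^{d-1}$ and $C^d$.*

**Proof:** Every member of $\mathcal H_d$ has a representation in which one of the $d+1$ coefficients is $\pm1$. So $\mathcal H_d$ is a union of $2(d+1)$ classes with $d$ parameters, each covered by the affine case of Lemma 1. Share the initial weight equally among them. This adds $\log_2(2d+2)$ to $Q_m$, and the proof of Corollary 1(a) gives the upper bound.

For the lower bound, (4.1) gives

$$e_m(\mathcal H_d)\ge\tfrac14\Pr\{B_1\cdots B_d\le1/(2m)\}.$$

The arcsine density is at least $2/\pi$ times the density of $U^2$, where $U$ is uniform on $(0,1)$. For independent uniform variables,

$$\Pr\{U_1\cdots U_d\le y\}=y\sum_{i<d}\frac{\ln^i(1/y)}{i!}.$$

Take $y=(2m)^{-1/2}$, so that $\ln(1/y)\ge L/3$. The lower bound follows because

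$$\Lambda_d(m)=\sum_{i<d}\binom{d-1}i\binom Li\le2^d\sum_{i<d}\frac{L^i}{i!}.$$

Since $EB_i=1/2$, inequality (4.1) also gives $e_m(\mathcal H_d)\ge\frac12(1-(m-1)2^{-d})$. So error $1/4$ requires $m>2^{d-1}$. In the other direction, $\Lambda_d(m)y^L\le(1-y)^{-d}$ for $0<y<1$. With $y=2^{-1/4}$, (4.4) gives $e_m(\mathcal H_d)\le C^dm^{-1/4}$. ■

### 4.2 The Role of the Two Hypotheses

**Theorem 4.** *(a) If reversible input sequences are replaced in Definition 2 by arbitrary stationary finite-state Markov chains, then the minimax error of $\mathcal H_1$ is $1/2$ for every $m$.*

*(b) There is a class $\mathcal F$ on a countable set, of VC-dimension at most three, with $e_m(\mathcal F)=1/2$ for every $m\ge2$.*

**Proof:** Guessing at random gives error $1/2$, so only lower bounds are needed.

(a) Draw the endpoint of the target half-line uniformly from $(0,1)$. Let $x_1,\dots,x_n$ be the first $n$ points of the bisection search for it. Let the chain visit these points cyclically, from a uniform starting point. With probability at least $1-m/n$, it does not pass from $x_n$ to $x_1$ by time $m$. In that case the last label is a fair bit, independent of what the predictor has seen. Let $n\to\infty$.

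(b) Fix $m\ge2$ and $r\ge3$. Take a finite $r$-regular graph with no cycle of length at most $2m$; such graphs exist [8]. Let $\mathcal P$ be the set of its directed paths with $m$ distinct vertices. For $\gamma\in\{0,1\}^{\mathcal P}$ and a vertex $a$, define the point

$$x_\gamma(a)=\big(a,\ (\gamma_p)_{p\text{ does not contain }a}\big).$$

The domain consists of all such points. Let $f_\gamma(x_\gamma(a))$ be the parity of the sum of $\gamma_p$ over the paths $p$ that end at $a$. Let $f_\gamma$ vanish at all other points.

Draw $\gamma$ uniformly, and put $X_t=x_\gamma(S_t)$, where $\{S_t\}$ is the stationary simple random walk. With probability at least $1-m/r$ the walk does not backtrack, and then $(S_1,\dots,S_m)$ is a path $p\in\mathcal P$. Flipping $\gamma_p$ changes the last label and nothing that the predictor sees. So the error is at least $(1-m/r)/2$.

Suppose four points are shattered. Some $f_\gamma$ equals one on all of them, so they have the form $x_\gamma(a)$ for four vertices $a$. If $f_{\gamma'}(x_\gamma(a))=1$, then every path on which $\gamma'$ differs from $\gamma$ contains $a$. Some concept selects exactly three of the points, so three of the vertices lie on a common path. Call them $a_1,a_2,a_3$, in their order along it.

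Now let $f_{\gamma'}$ equal one at $x_\gamma(a_1)$ and $x_\gamma(a_3)$. Every path on which $\gamma'$ differs from $\gamma$ contains $a_1$ and $a_3$. As there are no short cycles, it has $a_2$ as an interior vertex. Hence $x_{\gamma'}(a_2)=x_\gamma(a_2)$, and $f_{\gamma'}$ equals one there too. This contradicts shattering.

Finally, take the union of these classes over all $m$ and $r$, on disjoint domains, extending each concept by zero. A shattered set must lie in one domain, so the bound on the VC-dimension persists. ■

## 5 Comparison with Previously Known Results

The closest predecessor is the paper of Aldous and Vazirani [2]. Under a monotonicity condition on the sequence of hypotheses, it gives a mistake bound of order $\sqrt m$, with a logarithmic dependence on the stationary probability of the starting state. For half-lines, Theorem 1 is essentially their result. The contribution here is the case of several parameters, its exact rate, and the fact that VC-dimension does not control it. Bartlett, Fischer and Höffgen [3] give efficient predictors for particular Boolean classes under walks on the cube.

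The bounds of [14], of Gamarnik [11] for Markov chains, and of Meir [16] for time series all deteriorate as mixing slows down. Ziemann, Tu, Pappas and Matni [21] remove the mixing time from the leading term for the square loss, but it remains in their burn-in time. Those results cover non-reversible processes, and they can be stronger than ours when mixing is fast. Adams and Nobel [1] prove uniform convergence for countable VC classes under ergodicity alone, necessarily without a rate. Pestov [17] studies predictive learning for exchangeable sequences, and Shalizi and Kontorovich [18] study it for mixtures of learnable processes.

Theorem 3 lies between two classical cases. For i.i.d. inputs, the optimal error for halfspaces has order $d/m$ once $m\ge d$ [13]. For unrestricted inputs, learnability is governed by Littlestone's dimension [15, 6], which is infinite even for half-lines; Theorem 4(a) is the standard bisection argument. Smoothed online learning [12] also occupies this middle ground, by assuming bounded conditional densities. No such bound is available here.

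Several ingredients of the proofs are borrowed. Lemma 1 is a version of cylindrical decomposition [5, 7]. The vote in Section 3.1 is a weighted halving algorithm [15, 4]. The idea of using experts that cover the class only along likely input sequences appears in [20]. Joining a path to an independent reversed copy, as in Lemma 5, is the reflection positivity argument of statistical mechanics [10]. We believe that the nested restart scheme, Lemma 3 and the construction in Theorem 2 are new.

## 6 Conclusions and Future Directions

The two questions distinguished in [14] have different answers for reversible inputs. Generalization to an independent test point requires mixing. For definable classes, prediction of the next label does not, and for halfspaces in a fixed dimension $d$ its minimax error has order $(\log m)^{d-1}/\sqrt m$.

Three problems remain open. The first is to characterize the classes with $e_m(\mathcal F)\to0$; they include all definable classes, but not all VC classes. The second is to find a practical predictor. The third concerns the stable nonlinear recursions studied in [14], which are in general not reversible. By Theorem 4(a), stationarity and the Markov property alone are not enough, so a mixing-free bound for them would have to use their dynamics.
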